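# Convex Penalties Match Variational Inequalities within a Factor of Two in Gaussian Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of a signal observed in white Gaussian noise can be regularized by a convex penalty or, more generally, by a monotone operator, which leads to a variational inequality. We show that the second option never gains more than a factor of two in the observation norm. For every nonexpansive denoiser on a Euclidean space, there is a convex function whose proximity operator has at most twice its root mean square error at every signal. The constant is independent of the dimension and of the noise level, and it cannot be replaced by one. More generally, a single convex penalty competes with any countable family of nonexpansive denoisers, at the usual logarithmic price of model selection. The proof uses the optimal transport map from the law of the noisy data to that of the noise. Among the consequences is a convex penalty that attains the fast rate of sparse regression for an arbitrary design.

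## 1. Introduction

Let $\mathcal H$ and $\mathcal G$ be Euclidean spaces, let $L\colon\mathcal H\to\mathcal G$ be linear and nonzero, let $\sigma>0$, and let $W$ be a standard normal vector in $\mathcal G$. We consider the recovery of $\overline x\in\mathcal H$ from
$$q=L\overline x+\sigma W.\tag{1.1}$$
The problems below are unchanged if $q$ is projected onto the range of $L$, so we assume that $L$ is surjective. The standard way to exploit prior knowledge is penalized least squares.

**Problem 1.1.** Let $\varphi\colon\mathcal H\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous, convex, and independent of $q$. Minimize $\varphi(x)+\frac12\|Lx-q\|^2$ over $x\in\mathcal H$.

Combettes and Woodstock [13] proposed to encode each piece of information as an equation $F_i(L_ix)=p_i$, with $F_i$ firmly nonexpansive, and to relax the resulting system into a variational inequality. Suppose that one equation is $Lx=q$ and that the others express prior knowledge, as in [13, Remark 5.1]. Up to a normalization of the weights, their model is then the following.

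**Problem 1.2.** Let $C\subset\mathcal H$ be nonempty, closed, and convex, and let $I$ be finite. For $i\in I$, let $\omega_i>0$, let $L_i$ be a linear operator from $\mathcal H$ to a Hilbert space $\mathcal G_i$, let $p_i\in\mathcal G_i$, and let $F_i\colon\mathcal G_i\to\mathcal G_i$ be firmly nonexpansive. None of these depends on $q$. Find $x\in C$ such that
$$(\forall y\in C)\quad\langle L(y-x)\mid Lx-q\rangle+\sum_{i\in I}\omega_i\langle L_i(y-x)\mid F_i(L_ix)-p_i\rangle\geqslant0.\tag{1.2}$$

When every $F_i$ is a proximity operator, this is an instance of Problem 1.1 [13, Proposition 4.5]. Otherwise it is typically not a minimization problem, and neither are the plug-and-play methods built on learned firmly nonexpansive denoisers [24]. The class of models is therefore much larger. Our question is how much more accurate its estimates can be. For linear denoisers, the answer dates back to 1966.

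**Example 1.3** (Cohen [12]). Let $D\colon\mathcal G\to\mathcal G$ be linear and set $R=\mathrm{Id}-D$. Then
$$\mathsf E\|D(z+\sigma W)-z\|^2=\|Rz\|^2+\sigma^2\operatorname{tr}\big((\mathrm{Id}-R)^*(\mathrm{Id}-R)\big).$$
Neither term increases if we replace $R$ by $(R^*R)^{1/2}$ and then truncate its eigenvalues at $1$. The new denoiser is self-adjoint with spectrum in $[0,1]$. It is thus a proximity operator, and it is at least as accurate as $D$ at every $z$.

We prove a nonlinear counterpart. For every nonexpansive $D\colon\mathcal G\to\mathcal G$, there is a convex function $g$ such that
$$(\forall z\in\mathcal G)\quad\mathsf E\|\operatorname{prox}_g(z+\sigma W)-z\|^2\leqslant4\,\mathsf E\|D(z+\sigma W)-z\|^2.\tag{1.3}$$
Hence every instance of Problem 1.2 is matched within this factor, in the observation norm, by an instance of Problem 1.1. In contrast with Example 1.3, some loss is unavoidable, even in the plane. We also prove that one function $g$ can compete with countably many denoisers at once.

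The proof does not symmetrize $D$. Given a random signal, we transport the law of the noisy data optimally onto the law of the noise, and we subtract the transported point from the data. By Caffarelli's contraction theorem, this denoiser is a proximity operator. The same theorem shows that it is within the factor in (1.3), on average, of every competitor. A minimax argument then removes the averaging.

To our knowledge, no comparison of the form (1.3) was available beyond linear operators and dimension one. The Bayes estimator is known to solve a penalized least-squares problem, but its penalty is generally nonconvex [18], and convex penalties can be strictly suboptimal [9]. Optimal regularizers for a given source are studied in [21] under a different criterion. Optimal transport is used for denoising in [17], with the law of the signal as the target. Oracle inequalities over families of estimators are classical [4, 5, 15, 22], but they are obtained by selection or aggregation procedures rather than by Problem 1.1.

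Section 2 collects the tools, and Section 3 analyzes the transport denoiser. The main theorems and the example showing a strict loss are in Section 4. Section 5 gives applications.

## 2. Notation, background, and preliminary results

### 2.1. Notation

We use the terminology of [3]. Set $d=\dim\mathcal G$. The class of proper lower semicontinuous convex functions on $\mathcal G$ is $\Gamma_0(\mathcal G)$, and $\mathcal P=\{\operatorname{prox}_g\mid g\in\Gamma_0(\mathcal G)\}$. The resolvent of a maximally monotone operator $A$ is $J_A$. The Jacobian of a map $T$ is $T'$, and $\preccurlyeq$ is the Loewner order.

An operator $D\colon\mathcal G\to\mathcal G$ is *pseudocontractive* if $\mathrm{Id}-D$ is monotone. Nonexpansive operators are pseudocontractive. A monotone operator from $\mathcal G$ to $\mathcal G$ is locally bounded and almost everywhere continuous [1], hence Lebesgue measurable. The *risk* of a measurable operator $D$ at $z\in\mathcal G$ is
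$$r_\sigma(D,z)=\mathsf E\|D(z+\sigma W)-z\|^2\in[0,+\infty].$$
The substitution $D\mapsto\sigma^{-1}D(\sigma\,\cdot)$ preserves $\mathcal P$ and pseudocontractivity. We may therefore take $\sigma=1$ when proving risk bounds, and we set $r=r_1$.

For a random vector $V$, we write $\|V\|_2=(\mathsf E\|V\|^2)^{1/2}$. The standard normal density is $\gamma$. For every compactly supported $C^1$ field $\Phi\colon\mathcal G\to\mathcal G$, integration by parts gives Stein's identity [25]
$$\mathsf E\langle\Phi W\mid W\rangle=\mathsf E\operatorname{tr}\Phi'(W).\tag{2.1}$$

**Lemma 2.1** (Moreau [23]). *An operator $P\colon\mathcal G\to\mathcal G$ belongs to $\mathcal P$ if and only if it is nonexpansive and is the gradient of a convex function. In this case $\mathrm{Id}-P\in\mathcal P$.*

It follows that $\mathcal P$ is convex. It is also closed under locally uniform convergence, since the potentials $y\mapsto\int_0^1\langle P(ty)\mid y\rangle\,dt$ then converge together with their gradients.

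### 2.2. Optimal transport

The next statement combines Brenier's theorem [6], the regularity theory on the whole space [14], and Caffarelli's contraction theorem [7] in the form given in [11, Theorem 1].

**Lemma 2.2.** *Let $Y$ be a square-integrable random vector in $\mathcal G$ with a smooth positive density $f$ such that $\nabla^2(-\ln f)\preccurlyeq\mathrm{Id}$. Then there is a convex function whose gradient $T$ is a $C^1$ diffeomorphism of $\mathcal G$ and is such that $TY$ is standard normal. Moreover,*
$$0\prec T'\preccurlyeq\mathrm{Id}\qquad\text{and}\qquad f=(\gamma\circ T)\det T'.\tag{2.2}$$

### 2.3. From average to pointwise bounds

We shall need a version of Wald's minimax argument.

**Lemma 2.3.** *Let $b\colon\mathcal G\to[0,+\infty]$. Suppose that, for every random vector $Z$ taking finitely many values in $\{b<+\infty\}$, there exists $P\in\mathcal P$ such that $\mathsf E\,r(P,Z)\leqslant\mathsf E\,b(Z)$. Then there exists $P\in\mathcal P$ such that $r(P,\cdot)\leqslant b$.*

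*Proof.* We may assume that $b\not\equiv+\infty$. For $z\in\{b<+\infty\}$ and $\varepsilon>0$, set
$$\mathcal P(z,\varepsilon)=\{P\in\mathcal P\mid r(P,z)\leqslant b(z)+\varepsilon\}.$$
Its elements are nonexpansive and satisfy $\|Pz-z\|\leqslant\sqrt{b(z)+\varepsilon}+\sqrt d$. By the Arzelà–Ascoli theorem and Fatou's lemma, this set is compact for locally uniform convergence. It therefore suffices to show that $\bigcap_{z\in S}\mathcal P(z,\varepsilon)\neq\varnothing$ for every finite $S\subset\{b<+\infty\}$ and every $\varepsilon>0$.

Suppose that this fails. Since $\mathcal P$ and the functions $r(\cdot,z)$ are convex, so is
$$M=\big\{\xi\in\mathbb R^S\;\big|\;(\exists P\in\mathcal P)(\forall z\in S)\;\;\xi_z\geqslant r(P,z)-b(z)\big\}.$$
This set is nonempty and disjoint from $\left]-\infty,\varepsilon\right[^S$. Separation yields a probability vector $\pi$ such that $\sum_{z\in S}\pi_z\xi_z\geqslant\varepsilon$ on $M$. This contradicts the hypothesis when $Z$ has law $\pi$. ∎

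## 3. The transport denoiser

In this section $\sigma=1$, the random vector $Z$ takes finitely many values in $\mathcal G$ and is independent of $W$, and $Y=Z+W$. The density of $Y$ is
$$f\colon y\mapsto\gamma(y)\,\mathsf E\exp\big(\langle Z\mid y\rangle-\|Z\|^2/2\big).$$
The logarithm of the second factor is convex. Hence $\nabla^2(-\ln f)\preccurlyeq\mathrm{Id}$ and Lemma 2.2 applies.

**Definition 3.1.** The map $T$ of Lemma 2.2 is the *transport map* of $Z$, and $P=\mathrm{Id}-T$ is the *transport denoiser* of $Z$.

By (2.2) and Lemma 2.1, $P\in\mathcal P$. Its error is $PY-Z=W-TY$.

### 3.1. Comparison with a monotone operator

Item (ii) below is the central estimate: every monotone function of the data correlates at least as well with $TY$ as with the true noise. The use of positive semidefinite matrix fields to test monotone maps appears in [8], and Hessians of transport potentials serve as Stein kernels in [16].

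**Proposition 3.2.** *Let $R\colon\mathcal G\to\mathcal G$ be monotone and such that $\|RY\|_2<+\infty$. Then the following hold.*

(i) *If $R$ is of class $C^1$, then $\mathsf E\operatorname{tr}\big(R'(Y)T'(Y)^{-1}\big)=\mathsf E\langle RY\mid TY\rangle$.*

(ii) $\mathsf E\langle RY\mid TY-W\rangle\geqslant0$.

(iii) $\|TY-W\|_2\leqslant2\|RY-W\|_2$.

*Proof.* Set $S=T'(Y)$. Let $\chi\colon\mathcal G\to[0,1]$ be smooth, compactly supported, and radially nonincreasing, with $\chi(0)=1$, and set $\chi_n=\chi(\cdot/n)$. Then $\chi_n\uparrow1$ and $\sup\|\nabla\chi_n\|\to0$. Since $T$ is a homeomorphism, $\chi_n\circ T$ has compact support.

(i): Monotonicity implies that
$$\operatorname{tr}\big(R'(y)B\big)\geqslant0\quad\text{for every }y\in\mathcal G\text{ and every self-adjoint }B\succcurlyeq0.\tag{3.1}$$
Apply (2.1) to the standard normal vector $TY$ and the field $\chi_n\cdot(R\circ T^{-1})$. This gives
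$$\mathsf E\,\chi_n(TY)\langle RY\mid TY\rangle=\mathsf E\,\chi_n(TY)\operatorname{tr}\big(R'(Y)S^{-1}\big)+\mathsf E\langle RY\mid\nabla\chi_n(TY)\rangle.\tag{3.2}$$
Let $n\to+\infty$. Dominated convergence applies on the left. By (3.1), monotone convergence applies to the first term on the right. The last term tends to $0$.

(ii): Suppose first that $R$ is of class $C^1$. Apply (2.1), conditionally on $Z$, to the field $w\mapsto\chi_n(T(Z+w))R(Z+w)$. This gives
$$\mathsf E\,\chi_n(TY)\langle RY\mid W\rangle=\mathsf E\,\chi_n(TY)\operatorname{tr}R'(Y)+\mathsf E\langle RY\mid S\nabla\chi_n(TY)\rangle.\tag{3.3}$$
By (2.2), $S^{-1}-\mathrm{Id}\succcurlyeq0$. Subtracting (3.3) from (3.2) and using (3.1), we obtain
$$\mathsf E\,\chi_n(TY)\langle RY\mid TY-W\rangle\geqslant\mathsf E\langle RY\mid(\mathrm{Id}-S)\nabla\chi_n(TY)\rangle.\tag{3.4}$$
The integrability of $RY$ was not used to derive (3.4), and both sides are integrals of $R$ against continuous compactly supported fields. The mollifications of an arbitrary monotone operator are smooth and monotone, and they converge to it in $L^1_{\mathrm{loc}}$. Hence (3.4) holds without the smoothness assumption. Its right-hand side is at most $\mathsf E\|RY\|\sup\|\nabla\chi_n\|$ in absolute value, so letting $n\to+\infty$ yields (ii).

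(iii): Since $\|TY\|_2^2=d=\|W\|_2^2$, it follows from (ii) that
$$\|RY-W\|_2^2-\|RY-TY\|_2^2=2\,\mathsf E\langle RY\mid TY-W\rangle\geqslant0.$$
Thus $\|TY-W\|_2\leqslant\|TY-RY\|_2+\|RY-W\|_2\leqslant2\|RY-W\|_2$. ∎

### 3.2. Mixtures

Let $U$ be a finitely valued label such that $(Z,U)$ is independent of $W$. For each value $j$ taken with positive probability, let $f_j$ be the density of $Y$ given $U=j$, and let $T_j$ be the transport map of $Z$ given $U=j$. The mutual information between $U$ and $Y$ is
$$\mathcal I(U;Y)=\mathsf E\ln\frac{f_U(Y)}{f(Y)}.$$

The next inequality is a form of the strong convexity of relative entropy along generalized geodesics [2, Chapter 9]. We prove it by Talagrand's argument [26].

**Proposition 3.3.** $\|TY-T_UY\|_2^2\leqslant2\,\mathcal I(U;Y)$.

*Proof.* A product of two positive definite matrices has positive eigenvalues, and $-\ln\lambda\geqslant1-\lambda$ for $\lambda>0$. Hence (2.2) yields
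$$\ln\frac{f_j}{f}=\frac{\|T\|^2-\|T_j\|^2}{2}-\ln\det\big(T'(T_j')^{-1}\big)\geqslant\frac{\|T\|^2-\|T_j\|^2}{2}+d-\operatorname{tr}\big(T'(T_j')^{-1}\big)$$
pointwise on $\mathcal G$. Evaluate this at $Y$ with $j=U$, and take expectations. Both $TY$ and $T_UY$ are standard normal, so the first term on the right has mean $0$. Proposition 3.2(i), applied conditionally on $U$ with $R=T$, shows that the trace has mean $\mathsf E\langle TY\mid T_UY\rangle$. Therefore
$$\mathcal I(U;Y)\geqslant d-\mathsf E\langle TY\mid T_UY\rangle=\tfrac12\|TY-T_UY\|_2^2.\qquad∎$$

Thus the transport denoiser competes even with a denoiser that is told the label.

**Proposition 3.4.** *For each value $j$ of $U$, let $D_j\colon\mathcal G\to\mathcal G$ be pseudocontractive. Then*
$$\|PY-Z\|_2\leqslant2\|D_UY-Z\|_2+\sqrt{2\,\mathcal I(U;Y)}.\tag{3.5}$$

*Proof.* We may assume that the right-hand side is finite. Set $R_j=\mathrm{Id}-D_j$, so that $D_jY-Z=W-R_jY$. Proposition 3.2(iii), applied conditionally on $U$, gives $\|T_UY-W\|_2\leqslant2\|D_UY-Z\|_2$. Since $PY-Z=(W-T_UY)+(T_UY-TY)$, the claim follows from Proposition 3.3. ∎

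## 4. Comparison of Problems 1.1 and 1.2

Here is our main result.

**Theorem 4.1.** *The following hold.*

(i) *Let $D\colon\mathcal G\to\mathcal G$ be pseudocontractive. Then there exists $g\in\Gamma_0(\mathcal G)$ such that*
$$(\forall z\in\mathcal G)\quad r_\sigma(\operatorname{prox}_g,z)\leqslant4\,r_\sigma(D,z).$$

(ii) *Let $(D_j)_{j\in\mathbb J}$ be a nonempty, at most countable family of pseudocontractive operators on $\mathcal G$. Let $(w_j)_{j\in\mathbb J}$ be positive numbers with $\sum_jw_j\leqslant1$, and let $\theta\in\left]0,1\right[$. Then there exists $g\in\Gamma_0(\mathcal G)$ such that*
$$(\forall z\in\mathcal G)\quad r_\sigma(\operatorname{prox}_g,z)\leqslant\inf_{j\in\mathbb J}\bigg(\frac4\theta\,r_\sigma(D_j,z)+\frac{2\sigma^2}{1-\theta}\ln\frac1{w_j}\bigg).\tag{4.1}$$

*Proof.* Take $\sigma=1$.

(i): With a constant label, (3.5) reads $\mathsf E\,r(P,Z)\leqslant4\,\mathsf E\,r(D,Z)$. Apply Lemma 2.3.

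(ii): Denote the right-hand side of (4.1) by $b(z)$. Let $Z$ take finitely many values in $\{b<+\infty\}$, let $P$ be its transport denoiser, and let $\varepsilon>0$. For each value $z$ of $Z$, choose an index $j(z)$ which attains the infimum within $\varepsilon$. Set $U=j(Z)$ and $\pi_j=\mathsf P(U=j)$. Since $f\geqslant\pi_jf_j$, Gibbs' inequality gives
$$\mathcal I(U;Y)\leqslant\sum_j\pi_j\ln\frac1{\pi_j}\leqslant\sum_j\pi_j\ln\frac1{w_j}.$$
Now square (3.5) and use $(s+t)^2\leqslant s^2/\theta+t^2/(1-\theta)$. We obtain $\mathsf E\,r(P,Z)\leqslant\mathsf E\,b(Z)+\varepsilon$. As $P$ does not depend on $\varepsilon$, Lemma 2.3 applies. ∎

We now return to the variational inequality. It has a solution for every $q$ when, for instance, $C$ is bounded [13, Proposition 4.3]. Let $L^\dagger$ be the pseudoinverse of $L$ and set $\kappa=\|L\|\,\|L^\dagger\|$. Note that $\kappa=1$ when $LL^*=\mathrm{Id}$, as in denoising, inpainting, and subsampled Fourier measurements.

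**Theorem 4.2.** *Suppose that $\widehat x\colon\mathcal G\to\mathcal H$ is a Borel map which assigns to each $q$ a solution to Problem 1.2. Then the following hold, with $q$ given by (1.1) in the expectations.*

(i) *There exists $\varphi\in\Gamma_0(\mathcal H)$ such that Problem 1.1 is solvable for every $q$, and its solutions $\widetilde x(q)$ satisfy*
$$(\forall\overline x\in\mathcal H)\quad\mathsf E\|L\widetilde x(q)-L\overline x\|^2\leqslant4\,\mathsf E\|L\widehat x(q)-L\overline x\|^2.$$

(ii) *Let $B\subset\mathcal H$ be a closed ball centered at $0$ and let $\varepsilon>0$. There exists $\varphi\in\Gamma_0(\mathcal H)$ such that Problem 1.1 has a unique solution $\widetilde x(q)$ for every $q$, and*
$$(\forall\overline x\in B)\quad\mathsf E\|\widetilde x(q)-\overline x\|^2\leqslant4\kappa^2\,\mathsf E\|\widehat x(q)-\overline x\|^2+\varepsilon.$$

*Proof.* (i): Let $N_C$ be the normal cone operator of $C$. The operator $A=N_C+\sum_{i\in I}\omega_iL_i^*(F_i\circ L_i-p_i)$ is monotone, and (1.2) means that $L^*(q-Lx)\in Ax$. Hence $D=L\circ\widehat x$ satisfies
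$$\langle Dq-Dq'\mid(q-Dq)-(q'-Dq')\rangle\geqslant0$$
for all $q$ and $q'$, that is, $D$ is firmly nonexpansive. Take $g$ from Theorem 4.1(i) and set $\varphi=g\circ L$. Since $L$ is surjective, the solutions to Problem 1.1 are the points $x$ such that $Lx=\operatorname{prox}_gq$.

(ii): We treat the observed component first. Keep $g$ as above and, for $\eta\in\left]0,1\right[$, set
$$P_\eta=(1-\eta)\operatorname{prox}_g+\tfrac\eta2\,\mathrm{Id}.$$
By Lemma 2.1, $P_\eta=\operatorname{prox}_{g_\eta}$ for some $g_\eta\in\Gamma_0(\mathcal G)$. This operator is continuous and strongly monotone, hence a homeomorphism. It is also $(1-\eta/2)$-Lipschitzian and equals the gradient of $(g_\eta+\|\cdot\|^2/2)^*$. Therefore $g_\eta$ is $\alpha$-strongly convex for some $\alpha>0$ [3, Theorem 18.15].

As $\eta\downarrow0$, $r_\sigma(P_\eta,\cdot)\to r_\sigma(\operatorname{prox}_g,\cdot)$ uniformly on bounded sets. Let $\Pi$ be the projector onto $\ker L$. By (i), we can fix $\eta$ such that
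$$(\forall\overline x\in B)\quad\mathsf E\|L^\dagger(P_\eta q-L\overline x)\|^2\leqslant4\kappa^2\,\mathsf E\|(\mathrm{Id}-\Pi)(\widehat x(q)-\overline x)\|^2+\frac\varepsilon2.\tag{4.2}$$

Next, consider the component in $\ker L$. The map $k=\operatorname{proj}_B\circ\,\Pi\circ\widehat x$ is bounded and takes its values in $\ker L$. For $\overline x\in B$, it satisfies $\|k(q)-\Pi\overline x\|\leqslant\|\Pi(\widehat x(q)-\overline x)\|$. Since $B$ is bounded, the laws of $q$ for $\overline x\in B$ are all majorized by one finite measure $\mu$. Approximate $k\circ P_\eta^{-1}$, in $L^2$ of the image of $\mu$ under $P_\eta$, by a smooth compactly supported map $h\colon\mathcal G\to\ker L$. A sufficiently close approximation gives
$$(\forall\overline x\in B)\quad\mathsf E\|h(P_\eta q)-\Pi\overline x\|^2\leqslant\mathsf E\|\Pi(\widehat x(q)-\overline x)\|^2+\frac\varepsilon2.\tag{4.3}$$

Take $\beta>0$ such that $\beta\sup\|h''\|\leqslant\alpha$, and set
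$$\varphi(x)=g_\eta(Lx)+\beta\|\Pi x-h(Lx)\|=\sup_{e\in\ker L,\ \|e\|\leqslant1}\Big(g_\eta(Lx)-\beta\langle e\mid h(Lx)\rangle+\beta\langle e\mid x\rangle\Big).$$
Each function $g_\eta-\beta\langle e\mid h\rangle$ is convex, so $\varphi\in\Gamma_0(\mathcal H)$. Minimizing first over $\Pi x$ and then over $Lx$ shows that the unique solution to Problem 1.1 is $\widetilde x(q)=L^\dagger P_\eta q+h(P_\eta q)$. Since $\operatorname{ran}L^\dagger\perp\ker L$, it remains to add (4.2) and (4.3). ∎

The constant $4$ cannot be replaced by $1$. The variational inequality below exploits a cyclic preference among three signals, which no penalty can express.

**Proposition 4.3.** *There exist $c>1$ and an instance of Problem 1.2, with $\mathcal H=\mathcal G=\mathbb R^2$, $L=\mathrm{Id}$, and $\sigma=1$, whose solution operator $D$ has the following property: for every $P\in\mathcal P$, there exists $z\in\mathbb R^2$ such that $r(P,z)>c\,r(D,z)$.*

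*Proof.* Set $z_1=(0,0)$, $z_2=(1,0)$, and $z_3=(0,1)$, with indices taken modulo $3$. Let $K_i$ be the convex cone generated by $\{z_j-z_i\}_{j\neq i}$ and let $K_i^\ominus$ be its polar cone. Set $v=(0,-110)$ and $V=v+W=(\xi,\zeta)$. Write
$$\operatorname{proj}_{K_i}V=\sum_{j\neq i}\lambda_{ij}(z_j-z_i)\qquad\text{and}\qquad m_{ij}=\mathsf E\lambda_{ij}>0.$$
We estimate these numbers using $\mathsf E\|W\|\leqslant\sqrt2$.

- We have $\lambda_{12}=\xi^+$ and $\lambda_{13}=\zeta^+$. In particular, $m_{12}=1/\sqrt{2\pi}$.
- Since $v\in K_2^\ominus$, we have $\lambda_{21}\leqslant\|\operatorname{proj}_{K_2}V\|\leqslant\|W\|$. Hence $m_{21}\leqslant\sqrt2$.
- If $0\leqslant\zeta\leqslant1$ and $\xi\leqslant-1$, then $V\in K_2$ and $\lambda_{23}=\zeta$. The density of $\zeta$ is a decreasing function times the standard normal density, so $\mathsf E\,\zeta1_{[0,1]}(\zeta)\geqslant(1-e^{-1/2})\,\mathsf E\zeta^+$. As $\mathsf P(\xi\leqslant-1)>0.15$, we get $m_{23}\geqslant m_{13}/20$.
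- Since $v\in K_3$, we have $\|(\lambda_{32},-\lambda_{31}-\lambda_{32})-v\|\leqslant\|W\|$. Hence $m_{32}\leqslant\sqrt2$ and $m_{31}\geqslant110-2\sqrt2$.

It follows that $m_{12}m_{23}m_{31}>2m_{13}\geqslant m_{13}m_{21}m_{32}$. Consequently, there exist $\beta_1,\beta_2,\beta_3>0$ such that $m_{i,i+1}\beta_i>m_{i,i-1}\beta_{i-1}$ for every $i$. Define $u_i\in\mathbb R^2$ by
$$\langle u_i\mid z_{i+1}-z_i\rangle=\beta_i\qquad\text{and}\qquad\langle u_i\mid z_{i-1}-z_i\rangle=-\beta_{i-1},$$
and set $e_i(\varepsilon)=\mathsf E\operatorname{dist}^2(V-\varepsilon u_i,K_i^\ominus)>0$. The gradient of $\operatorname{dist}^2(\cdot,K_i^\ominus)$ is $2\operatorname{proj}_{K_i}$, so
$$e_i'(0)=-2(m_{i,i+1}\beta_i-m_{i,i-1}\beta_{i-1})<0.$$
We can thus fix $\varepsilon>0$ and $c>1$ such that
$$c^2e_i(\varepsilon)<e_i(0)\quad\text{for every }i.\tag{4.4}$$

We now construct the instances. Set $S_i=K_i^\ominus+\varepsilon u_i-v$. For $a\in S_i$ and $a'\in S_{i+1}$,
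$$\langle a+v\mid z_{i+1}-z_i\rangle\leqslant\varepsilon\beta_i\leqslant\langle a'+v\mid z_{i+1}-z_i\rangle.$$
Hence, for each $n\geqslant1$, the set $\bigcup_i\{nz_i\}\times S_i$ is monotone. Let $A_n$ be a maximally monotone extension of it. The nonexpansive operator $J_{A_n}$ equals $nz_i$ on $nz_i+S_i$, so $r(J_{A_n},nz_i)\leqslant e_i(\varepsilon)$.

For $\lambda>0$, consider Problem 1.2 with $C=\mathbb R^2$, $I=\{1\}$, $L_1=\mathrm{Id}$, $p_1=0$, $F_1=\mathrm{Id}-J_{\lambda A_n}$, and $\omega_1=1/\lambda$. Its solution operator is $(\lambda\,\mathrm{Id}+J_{(1+\lambda)A_n})/(1+\lambda)$. This operator is nonexpansive and converges pointwise to $J_{A_n}$ as $\lambda\downarrow0$. By dominated convergence, a small $\lambda$ gives a solution operator $D_n$ such that $r(D_n,nz_i)\leqslant c\,e_i(\varepsilon)$ for every $i$.

Suppose that no $D_n$ has the stated property. Then there exist $P_n\in\mathcal P$ such that the nonexpansive operators $R_{i,n}\colon w\mapsto(\mathrm{Id}-P_n)(nz_i+w)$ satisfy $\|W-R_{i,n}W\|_2^2\leqslant c^2e_i(\varepsilon)$. In particular, $(R_{i,n}0)_n$ is bounded. Along a subsequence, $R_{i,n}$ converges pointwise to an operator $R_i$ for every $i$, and Fatou's lemma gives
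$$\|W-R_iW\|_2^2\leqslant c^2e_i(\varepsilon).\tag{4.5}$$
By Lemma 2.1, $\mathrm{Id}-P_n$ is cyclically monotone. Divide the cyclic inequalities by $n$ and pass to the limit. For all indices $i_1,\ldots,i_s$, with $i_{s+1}=i_1$, and all points $w_1,\ldots,w_s$, we obtain
$$\sum_{l=1}^s\langle R_{i_l}w_l+v\mid z_{i_{l+1}}-z_{i_l}\rangle\leqslant0,$$
where the terms involving $v$ sum to $0$.

If every $i$ admitted $j$ and $w$ with $\langle R_iw+v\mid z_j-z_i\rangle>0$, following the arrows $i\to j$ would produce a cycle with a positive sum. So there is an $i$ for which $R_i+v$ takes its values in $K_i^\ominus$. Then $e_i(0)\leqslant\|W-R_iW\|_2^2$, which contradicts (4.4) and (4.5). ∎

**Remark 4.4.** The best constant in Theorems 4.1(i) and 4.2(i) lies in $\left]1,4\right]$, and we do not know its value. The penalty depends on $\sigma$ and $L$, it need not enforce $x\in C$, and we make no claim about the cost of evaluating it. Non-Gaussian noise, and noise in the nonlinear prescriptions $p_i$, are not covered.

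## 5. Applications

### 5.1. Parameter tuning and model selection

For $\theta=2/3$, the bound (4.1) becomes
$$r_\sigma(\operatorname{prox}_g,z)\leqslant6\inf_{j\in\mathbb J}\big(r_\sigma(D_j,z)+\sigma^2\ln(1/w_j)\big).\tag{5.1}$$

**Example 5.1.** In Problem 1.2, suppose that $C$ is bounded. For $j\in\mathbb Z$, let $D_j$ be the operator $q\mapsto L\widehat x(q)$ obtained with the weights $(2^j\omega_i)_{i\in I}$. Apply (5.1) with $w_j=(1+|j|)^{-2}/3$. One fixed convex penalty then competes with the variational inequality whose regularization strength is tuned to the unknown signal. The additive cost is $6\sigma^2\ln(3(1+|j|)^2)$.

**Example 5.2.** Let $(V_j)_{j\in\mathbb J}$ be affine subspaces of $\mathcal G$ and take $D_j=\operatorname{proj}_{V_j}$. Then
$$r_\sigma(\operatorname{prox}_g,z)\leqslant6\inf_{j\in\mathbb J}\Big(\operatorname{dist}^2(z,V_j)+\sigma^2\dim V_j+\sigma^2\ln(1/w_j)\Big).$$
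This is an oracle inequality of the type obtained in [5] with a nonconvex penalty.

In particular, let $\mathcal H=\mathbb R^N$. To each support of size $k$, assign the span of the corresponding columns of $L$ and the weight $2^{-k-1}\binom Nk^{-1}$. With $\varphi=g\circ L$, the solutions to Problem 1.1 satisfy
$$\mathsf E\|L\widetilde x(q)-L\overline x\|^2\leqslant21\,\sigma^2k\ln(eN/k)$$
for every $k\in\{1,\ldots,N\}$ and every $k$-sparse $\overline x$. No restricted eigenvalue condition on $L$ is needed, nor any bound on $\overline x$. For some designs, coordinate-separable convex penalties cannot attain this rate [28]. That obstruction therefore comes from separability and not from convexity.

### 5.2. Arbitrary estimators

Proposition 3.4 also compares convex penalties with procedures that have no monotonicity property. Let $\operatorname{KL}_\sigma(z,\varrho)$ denote the Kullback–Leibler divergence of the law of $z+\sigma W$ from a probability density $\varrho$.

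**Theorem 5.3.** *Let $b$ be either of the following functions.*

(i) *$b\colon z\mapsto2\sigma^2\operatorname{KL}_\sigma(z,\varrho)$, where $\varrho$ is a probability density on $\mathcal G$.*

(ii) *$b\colon z\mapsto\int_0^1r_{\sigma/\sqrt t}(D_t,z)\,dt$, where $(t,y)\mapsto D_ty$ is a Borel map from $\left]0,1\right[\times\mathcal G$ to $\mathcal G$.*

*Then there exists $g\in\Gamma_0(\mathcal G)$ such that $r_\sigma(\operatorname{prox}_g,\cdot)\leqslant b$.*

*Proof.* Take $\sigma=1$. In Proposition 3.4, let $U=Z$ and attach to each value $z$ the constant operator $y\mapsto z$. This gives $\mathsf E\,r(P,Z)\leqslant2\,\mathcal I(Z;Y)$. By Lemma 2.3, it suffices to show that $2\,\mathcal I(Z;Y)\leqslant\mathsf E\,b(Z)$.

(i): We have $\mathsf E\operatorname{KL}_1(Z,\varrho)-\mathcal I(Z;Y)=\int f\ln(f/\varrho)\geqslant0$.

(ii): The identity of [19] states that
$$2\,\mathcal I(Z;Y)=\int_0^1\big\|Z-\mathsf E(Z\mid Z+W/\sqrt t)\big\|_2^2\,dt.$$
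The integrand is at most $\mathsf E\,r_{1/\sqrt t}(D_t,Z)$. ∎

**Example 5.4.** Suppose that $\Theta\subset\mathcal G$ is covered by $N$ balls of radius $\varepsilon$. Let $\varrho$ be the uniform mixture of the normal densities with covariance $\sigma^2\mathrm{Id}$ located at their centers. Theorem 5.3(i) yields a convex penalty such that
$$\sup_{z\in\Theta}r_\sigma(\operatorname{prox}_g,z)\leqslant\varepsilon^2+2\sigma^2\ln N.$$
Thus convex penalization attains a metric entropy bound of the Yang–Barron type [27] on every set, convex or not. By contrast, the projection onto $\Theta$ can miss the minimax rate even when $\Theta$ is convex [10]. The coefficient $2$ is optimal: for $N$ suitably scaled orthogonal signals, every estimator has maximal risk at least $(2-o(1))\sigma^2\ln N$ [20, Chapter 8].

**Example 5.5.** Let $\Theta$ be a cone, not necessarily convex, and suppose that some Borel estimator $D$ satisfies $r_1(D,\cdot)\leqslant k$ on $\Theta$, where $k>0$. Let $\rho\geqslant\sigma\sqrt k$. In Theorem 5.3(ii), take $D_t=0$ if $t<k\sigma^2/\rho^2$. Otherwise take $D_t=sD(\cdot/s)$ with $s=\sigma/\sqrt t$. We obtain
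$$\sup_{z\in\Theta,\ \|z\|\leqslant\rho}r_\sigma(\operatorname{prox}_g,z)\leqslant k\sigma^2\Big(1+\ln\frac{\rho^2}{k\sigma^2}\Big).$$
On a scale-invariant signal class, a convex penalty therefore matches the worst-case guarantee of any estimator, up to a logarithm of the signal-to-noise ratio.
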